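# A Linearly Convergent Fixed Point Algorithm for Point-to-Set Mappings with Subanalytic Selections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The acceleration techniques of Saigal and Todd require a smooth mapping with nonsingular zeros. We treat point-to-set mappings, of which only a selection can be evaluated. Suppose that the selection is locally bounded, is subanalytic off a nowhere dense subanalytic set, and satisfies Merrill's boundary condition. We show that a single deterministic algorithm comes within ε of a zero in O(log 1/ε) evaluations, with a constant depending on the mapping. The selection need not be continuous or monotone, and its zeros need not be isolated. The same rate holds for subanalytic Sperner labellings. On this class the Eaves-Saigal algorithm can need an arbitrarily high power of 1/ε. We also show that, in two or more dimensions, no deterministic algorithm has a convergence ratio below one uniformly over the class, and that linear convergence cannot be guaranteed once the exponential function is admitted.

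## 1. Introduction

Throughout, ‖·‖ denotes the maximum norm and the matrix norm it induces. Let F be a point-to-set mapping on $R^n$ with closed graph and convex values, and suppose that at any x we can obtain one element ℓ(x) of F(x). We seek x with 0 ∈ F(x). The algorithms of Merrill [14] and Eaves and Saigal [8], which descend from that of Scarf [19], solve this problem under a boundary condition. That they do so for discontinuous ℓ is one of their main attractions.

Saigal [17] and Saigal and Todd [18] showed that these algorithms can be made fast without losing global convergence. Their idea is to predict the path of approximate zeros and to jump many levels along it. The prediction uses a difference approximation to the derivative, so ℓ must be smooth and its zeros nonsingular. For a point-to-set mapping, ℓ may take only finitely many values, and differences say nothing about the distance to a zero. When n = 1, bisection still converges linearly. We ask whether there is a method as fast as bisection for n > 1.

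Some hypothesis is needed. Worst-case bounds grow like a power of 1/ε, as shown by Hirsch, Papadimitriou and Vavasis [10] and Chen and Deng [4]. Logarithmic bounds are known when each evaluation excludes part of the space, as for monotone mappings [13] and contractions [5]. For nonsmooth semialgebraic and related problems, Bolte, Daniilidis and Lewis [2] and Charisopoulos and Davis [3] obtain local superlinear convergence. They assume Lipschitz continuity, access to generalized derivatives, and nonsingularity or sharpness.

Our main result, Theorem 5.2, assumes that ℓ is locally bounded, satisfies Merrill's condition, and is subanalytic off a nowhere dense subanalytic set. Roughly, ℓ consists locally of finitely many analytic pieces, which may meet in jumps and cusps of any order. The algorithm is told nothing about the pieces. Its iterates converge R-linearly, per evaluation, to a single zero. Section 6 shows that this rate is the best possible, and that its ratio must depend on ℓ.

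Two earlier ideas are closest to ours.

- A majority vote among candidate labellings, as in Komargodski, Naor and Yegev's treatment of succinct search problems [12], finds a completely labelled simplex with a number of evaluations logarithmic in the number of candidates. This handles semialgebraic integer labellings of bounded description. An unknown analytic interface has infinitely many free coefficients, so the same count is not available for it.
- Extrapolation of a path by its Puiseux series is the "endgame" of Morgan, Sommese and Wampler [15]. See also Basu and Mohammad-Nezhad [1], and the superlinear endgame of Karapetyants, Kolmogorov and Zapata [11] for corank-one polynomial systems. We use this idea. It needs a path defined by regular equations that can be evaluated, and a discontinuous ℓ does not supply one.

The new ingredient, Theorem 3.1, supplies such a path. It shows that a point of a varying open subanalytic set can be held in place by finitely many smooth boundary points, tied together by linear equations whose coefficients are integer polynomials in the parameter. The boundary points can be measured by bisection. There are only countably many such linear systems, so a suitable one can be found by enumeration, in the manner of Gold [9]. The enumeration may take very long. Our theorem concerns the attainable rate, and we do not claim that the algorithm is practical.

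Section 2 contains the hypotheses and the facts we quote. Section 3 proves the geometric theorem, section 4 studies the acceleration step, and section 5 proves global convergence. Section 6 gives the lower bounds.

## 2. The Fixed Point Algorithm and Subanalytic Mappings

We always assume that $\ell:R^n\to R^n$ is bounded on bounded sets. Call x a *zero* of ℓ if 0 lies in the closed convex hull of ℓ(U) for every neighborhood U of x. Then 0 is a convex combination of limits of values $\ell(x^j)$ with $x^j\to x$. Hence 0 ∈ F(x) for any F as in section 1.

Call a tuple $(v^0,\dots,v^n)$ *t-complete* if $\|v^i-v^0\|<t$ for all i and some convex combination of the $\ell(v^i)$ has norm less than t. Any limit of first points of t-complete tuples, with t → 0, is a zero.

A set is subanalytic if it is locally the projection of a relatively compact semianalytic set. We use two conditions.

**(2.1)** There is a closed, nowhere dense, subanalytic set $E_0$ such that the graph of ℓ restricted to $R^n\setminus E_0$ is subanalytic in $R^{2n}$.

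**(2.2)** There are $h_0>0$, $a\in R^n$ and a nonsingular matrix C such that $\ell(x)^TC(y-a)>0$ whenever ‖x‖ is large enough and $\|y-x\|\le h_0$.

Condition (2.2) is Merrill's, in the form used in [18]. Condition (2.1) allows arbitrary values on $E_0$. Suppose F is locally bounded and has a subanalytic graph. Then its selection of least Euclidean norm satisfies (2.1). If F is also single-valued off a nowhere dense set, every selection does. We do not treat arbitrary selections from a mapping that is multivalued on an open set.

We need the following about the Eaves-Saigal algorithm on the triangulation $J_3$; see [8], [21] and [18, section 5]. Start it from an affine map with nonsingular matrix $A_0$, and label distant vertices by this map as in [18, section 5]. It reaches level $2^{-i}$ after finitely many pivots, at a point $y^i$. If (2.2) holds and $A_0^TC$ is positive definite, its facets remain bounded and, from some level on, are labelled by ℓ. Every cluster point of $\{y^i\}$ is then a zero.

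*Definable* will mean globally subanalytic, that is, definable in the structure $R_{an}$. Semialgebraic sets and bounded subanalytic sets are definable. A definable subset of $R^N$ is *thin* if its interior is empty, or equivalently if its dimension is less than N. Negative dimension means that the set is empty. The following facts are in [6] and [7].

**(F1)** A set described by a first-order formula in definable sets is definable. A definable subset of R is a finite union of points and intervals, and their number is bounded in a definable family. Points can be chosen definably from a definable family of nonempty sets.

**(F2)** Closures and definable images do not raise dimension, and boundaries are thin. A definable real function on a set of dimension at most k has only finitely many level sets of dimension k. A definable function is continuous off a closed thin set. A definable $C^1$ function on an open set has finitely many critical values. A closed thin subset of $R^N$ is a $C^2$ hypersurface near each of its points, apart from a set of dimension at most N − 2.

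**(F3)** (Good directions, [6, Chapter 7].) If $X\subset R^N$ is thin, then for all $v\in R^{N-1}$ outside a thin set, every line with direction (v,1) meets X in a finite set.

**(F4)** (Puiseux expansion.) If f(t) is bounded and definable, there is a positive integer d such that $f(s^d)$ agrees, for small s > 0, with a function analytic at 0. Hence a positive definable function lies between $t^K$ and $t^{-K}$ for small t, if K is large enough.

Assertions about a definable family X(t) are meant *for all sufficiently small t > 0*. By (F1), a definable function of t with finitely many values is constant in this sense.

**Lemma 2.1** Let $E(t)\subset R^N$ be a definable family of thin sets. For every K there are integers $K_i>K$ with $(t^{K_1},\dots,t^{K_N})\notin E(t)$.

**Proof** If N = 1, then E(t) is finite. By (F4), its least positive element, if any, exceeds a power of t. If N > 1, the points of $R^{N-1}$ over which E(t) has an infinite fiber form a thin set. Avoid this set by induction, and apply the case N = 1 to the fiber. ∎

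**Lemma 2.2** Assume (2.1) and (2.2). There is an integer R such that, for each t ∈ (0,1), the t-complete tuples with all points in $(-R,R)^n\setminus E_0$ form a set with nonempty interior.

**Proof** Let $h<\min(h_0,t/2)$, and let $\ell_h(y)$ be the mean of ℓ over the cube of radius h about y. This is defined because $E_0$ has measure zero, and it is continuous in y.

By (2.2), $(C^T\ell_h(y))^T(y-a)>0$ on a Euclidean sphere about a whose radius does not depend on h. So $\ell_h$ vanishes at some y inside the sphere [16, 6.3.4]. Choose R so that $(-R,R)^n$ contains all points within distance 1 of the ball.

Remove from the cube about y both $E_0$ and a closed thin set off which ℓ is continuous. These have measure zero, so 0 lies in the closed convex hull of the remaining values. Carathéodory's theorem gives a t-complete tuple of remaining points. By continuity, all nearby tuples are t-complete. ∎

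## 3. Rigid Frames

In this section we construct the path that the algorithm will follow. For an illustration, take the cusp $\{(x,y):x>0,\ |y-\phi(x)|<x^2\}$. Require two boundary points to lie on one vertical line, at distance t. These linear conditions determine both points, although they do not mention φ, and the midpoint lies in the cusp. We show that a similar device always exists.

Let $S\subset R^N$ be open and definable. A *wall* of S is a definable set W ⊂ ∂S such that ∂S is a $C^2$ hypersurface near each point of W and $\dim(\partial S\setminus W)\le N-2$. For N = 1 we have W = ∂S, and the tangent spaces are {0}.

**Theorem 3.1** Let S(t) be a definable family of nonempty open subsets of a fixed cube in $R^N$, with a definable family of walls W(t). Let E(t) be a definable family of thin sets, and let τ(t) > 0 be definable. Then there are an integer M, a matrix A(t) and a vector b(t) with entries in Z[t], and a definable curve
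$$w(t)=(z(t),p^1(t),\dots,p^M(t))\in (R^N)^{M+1}$$
such that, for all small t:

(i) $z\in S\setminus E$, $z_1<\inf\{p_1:p\in S\}+\tau$, and every $p^i\in W$;

(ii) Aw = b;

(iii) if $\dot w=(\dot z,\dot p^1,\dots,\dot p^M)$ satisfies $A\dot w=0$ and each $\dot p^i$ is tangent to ∂S at $p^i$, then $\dot w=0$.

We call w a *rigid frame*. In (iii), $\dot w$ is an arbitrary vector and t is fixed.

**Proof** In any dimension it suffices to obtain everything except z ∉ E. Indeed, the other conditions on z in (i) are open, so by (F4) they hold on a ball of radius $t^K$ about z. Lemma 2.1, applied to E − z, gives a vector u of higher powers of t with z + u ∉ E. We then replace z by z + u and b by b + A(u,0,…,0).

We use induction on N. For N = 1, take $p^1=\inf S$ and the equation $z-p^1=t^K$, with K large. Now let N ≥ 2.

*The projection.* By (F3) and Lemma 2.1, there is a vector $v\in R^{N-1}$ of powers of t such that every line with direction (v,1) meets ∂S in a finite set. We may also require $|p_Nv_1|<\tau/4$ for p in the cube. Put
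$$\pi p=(p_1,\dots,p_{N-1})-p_Nv,$$
and let λ(q) be the measure of $\{p_N:p\in S,\ \pi p=q\}$.

By (F1), λ is a sum of boundedly many lengths of intervals, so it is definable. On each line $\pi^{-1}(q)$, all but finitely many points are points of continuity of the indicator function of S. Dominated convergence shows that λ is continuous.

Let X consist of ∂S \ W and the points of W at which (v,1) is tangent to ∂S. Then dim X ≤ N − 2. For otherwise the constant field (v,1) would be tangent to an open piece of a $C^2$ hypersurface in ∂S, and its integral curves would be segments in ∂S. Thus
$$\Omega=R^{N-1}\setminus\pi(\operatorname{cl}X)$$
is open, and its complement has dimension at most N − 2.

If q ∈ Ω, the line $\pi^{-1}(q)$ meets ∂S only in W, and transversally. Since ∂S is compact, its part over a small ball about q consists of finitely many disjoint $C^2$ graphs $p_N=\psi_j(\pi p)$. Each band between consecutive graphs lies in S or is disjoint from S. Hence, on that ball,
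$$\lambda=\sum_j\epsilon_j\psi_j,\qquad \epsilon_j\in\{0,1,-1\}.\tag{3.1}$$
Here $\epsilon_j$ is the indicator of S just below the jth graph minus the indicator just above it.

*The set of lower dimension.* Choose $p^\circ\in S$ definably with $p^\circ_1<\inf_S p_1+\tau/4$. Then $\lambda(\pi p^\circ)>0$. By (F2), only finitely many δ are critical values of λ on Ω or satisfy $\dim(\{\lambda=\delta\}\setminus\Omega)>N-3$. By (F4), some power $\delta=t^K$ avoids these values and is less than $\lambda(\pi p^\circ)$. Set
$$S'=\{q:\lambda(q)>\delta\},\qquad W'=\partial S'\cap\Omega .$$

The set S′ is open, lies in a fixed cube, and contains $\pi p^\circ$. By continuity, λ = δ on ∂S′. So W′ is a wall of S′, and the tangent space at q ∈ W′ is the kernel of λ′(q).

Apply the induction hypothesis to S′ and W′, with the complement of Ω as the thin set and with tolerance τ/4. We obtain A′, b′ and a rigid frame $(q^0,q^1,\dots,q^{M'})$, where $q^0\in S'\cap\Omega$ and the other $q^i$ lie in W′.

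*Lifting the frame.* For i = 0,…,M′, let $p^{i,1},\dots,p^{i,r_i}$ be the points of ∂S over $q^i$, in order. They lie in W, and $r_i\ge2$ because $\lambda(q^i)>0$. Let $\epsilon_{ij}$ and $\psi_{ij}$ be as in (3.1). Choose k so that the open segment from $p^{0,k}$ to $p^{0,k+1}$ lies in S, and let z be its midpoint. The numbers $r_i$, $\epsilon_{ij}$ and k may be taken independent of t.

Our frame consists of z and all the $p^{i,j}$. It satisfies
$$\pi p^{i,j}=\pi p^{i,1}\qquad\text{for all } i,j,\tag{3.2}$$
$$\sum_j\epsilon_{ij}\,p^{i,j}_N=\delta\qquad\text{for } i\ge1,\tag{3.3}$$
$$A'(\pi p^{0,1},\dots,\pi p^{M',1})=b',\tag{3.4}$$
$$2z=p^{0,k}+p^{0,k+1}.\tag{3.5}$$
These are linear equations with coefficients in Z[t], and we take them as Aw = b. Also
$$z_1<q^0_1+\tau/4<(\pi p^\circ)_1+\tau/2<p^\circ_1+3\tau/4 .$$
This proves (i) and (ii).

Finally, let $\dot w$ be as in (iii). By (3.2), $\dot q^i=\pi\dot p^{i,j}$ does not depend on j. Tangency gives
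$$\dot p^{i,j}_N=\psi_{ij}'(q^i)\,\dot q^i .\tag{3.6}$$
By (3.1) and (3.3), $\lambda'(q^i)\dot q^i=0$ for i ≥ 1. So these $\dot q^i$ are tangent to ∂S′. Now (3.4) and the rigidity of the lower frame give $\dot q^i=0$ for every i ≥ 0. Then (3.6) gives $\dot p^{i,j}=0$, and (3.5) gives $\dot z=0$. ∎

## 4. The Acceleration Step and Its Asymptotic Convergence

In this section we follow a rigid frame using only yes-or-no answers. A *test* is a procedure that accepts or rejects each $(p,t)\in R^N\times(0,1)$. Call it *admissible* if there are a cube $Q=(-R,R)^N$ with R an integer, a definable family T(t) ⊂ Q with nonempty interiors, and a definable family of thin sets E(t) ⊂ Q, such that a point p ∈ Q \ E(t) is accepted exactly when p ∈ T(t).

A *plan* consists of the following data, where D = N(M+1) and m = 4c + 5:

- positive integers R, M, β, c, d;
- signed coordinate vectors $e^1,\dots,e^M$ in $R^N$;
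- a system A(t)w = b(t) of D − M linear equations in $w\in R^D$, with coefficients in Z[t];
- a rational $s_0\in(0,1/4]$ and rational vectors $w^1,\dots,w^m\in R^D$.

The plans can be listed effectively. While a plan is in use, points outside its cube $(-R,R)^N$ are treated as rejected.

For $w=(z,p^1,\dots,p^M)$ and η ∈ (0,1), define $\tilde H(w,t,\eta)\in R^D$ as follows. To get its ith entry, i ≤ M, bisect $[-t^\beta,t^\beta]$ a total of $\lceil2\log_2(1/\eta)\rceil$ times. At a midpoint u, keep the upper half if $(p^i+ue^i,t)$ is accepted, and the lower half otherwise. The entry is the midpoint of the last interval. The remaining D − M entries are A(t)w − b(t).

Let J be the least integer with $2^J\ge2c+4$.

**Trial of a Plan**

**Step 0** Set $s=s_0$ and k = 1. Let $z^0$ be the first block of $w^1$.

**Step 1** Find the polynomial curve P of degree less than m with $P(s/i)=w^i$ for i = 1,…,m.

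**Step 2** For i = 1,…,m, set $\sigma=s^2/i$ and $u^0=P(\sigma)$. For j = 0,…,J − 1, set $\eta_j=\sigma^{2c+1+2^j}$. Let $G_j$ be the forward difference matrix of $\tilde H(\cdot,\sigma^d,\eta_j)$ at $u^j$ with step $\eta_j$, and set
$$u^{j+1}=u^j-G_j^{-1}\tilde H(u^j,\sigma^d,\eta_j).$$
The trial *fails* if $G_j$ is singular. After the J steps, replace $w^i$ by $u^J$.

**Step 3** Let $z^k$ be the first block of $w^1$. The trial *fails* if $(z^k,s^{2d})$ is rejected or if $\|z^k-z^{k-1}\|^2>s$. Otherwise replace s by $s^2$ and k by k + 1, and go to step 1.

One pass through steps 1 to 3 is a *stage*. Write $s_k=s_0^{2^k}$ and $t_k=s_k^d$. If stage k is passed, then $(z^k,t_k)$ is accepted.

**Lemma 4.1** For any test and any plan, there is γ such that stage k uses at most $\gamma2^k$ tests and arithmetic operations. If the trial never fails, then $z^k$ converges to some $z^*$, and $\|z^k-z^*\|\le2\cdot2^{-2^k}$.

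**Proof** A stage contains mJ(D+1)M bisection runs, each with $\eta\ge(s_k/m)^m$, and a bounded amount of other work. This gives the first claim. By step 3, $\|z^{j+1}-z^j\|\le s_j^{1/2}\le2^{-2^j}$. Summing over j ≥ k gives the second. ∎

**Lemma 4.2** For an admissible test, one can choose R, M, β, c, d, the $e^i$, A and b, together with a curve ω(s) analytic at 0 and a mapping H(w,t), so that the following hold. Let s be small and $t=s^d$. Then H(ω(s),t) = 0, and on the ball $\|w-\omega(s)\|\le s^c$:

(a) $\|\tilde H(w,t,\eta)-H(w,t)\|\le\eta^2$ for every η ∈ (0,1);

(b) the derivative H′ with respect to w has Lipschitz constant $s^{-c}$, and $\|H'(\omega(s),t)^{-1}\|\le s^{-c}$;

(c) (z,t) is accepted, and $z_1<\inf\{p_1:p\in\operatorname{int}T(t)\}+t$.

**Proof** Put Σ = ∂T ∪ cl E and S = int cl int T. The set Σ is closed and thin. Off Σ, the answer of the test is locally constant, and a point is accepted exactly when it lies in S. In particular ∂S ⊂ Σ.

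Let W be the set of points of ∂S near which Σ is a $C^2$ hypersurface. Near p ∈ W the complement of Σ has two sides. If both were accepted, p would lie in S. If neither were, p would lie outside cl S. So exactly one side is accepted, and ∂S = Σ near p. By (F2), W is a wall.

Apply Theorem 3.1 with the thin set Σ and with τ = t. For each i, choose a signed coordinate vector $e^i$ that is transversal to Σ at $p^i(t)$ and points to the rejected side. It may be taken independent of t.

By the implicit function theorem, every sufficiently small r > 0 has the following property. For p in a neighborhood of $p^i(t)$, the segment $\{p+ue^i:|u|\le r\}$ meets Σ at a single value $u=g_i(p,t)$. Smaller values of u are accepted, larger ones are rejected, and $g_i$ is $C^2$ in p. By (F4) we may take $r=t^\beta$.

Whatever answer is given on Σ itself, the closed bisection interval always contains $g_i(p,t)$. So (a) holds near w(t) for the definable mapping
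$$H(w,t)=\big(g_1(p^1,t),\dots,g_M(p^M,t),\ A(t)w-b(t)\big).$$

The function $g_i$ vanishes on Σ and has derivative −1 along $e^i$. The kernel of its derivative at $p^i(t)$ is therefore the tangent space of ∂S. By rigidity, H′(w(t),t) has rank D. Its first M rows are independent, since they are nonzero and involve different blocks. We can thus delete equations from Aw = b until H′ is square and nonsingular. One choice serves for all small t.

By (F4), $\omega(s)=w(s^d)$ is analytic at 0 for some d. Condition (c) holds near w(t), since z(t) lies in the open set S \ Σ and S has the same closure as int T. Choose definably a closed ball of positive radius about w(t) on which (a) and (c) hold and near which H is $C^2$. The reciprocal of its radius, the Lipschitz constant of H′ on it, and $\|H'(w(t),t)^{-1}\|$ are finite definable functions of s. By (F4), all three are at most $s^{-c}$ for some c. ∎

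**Theorem 4.3** For every admissible test there is a plan whose trial never fails, and whose points satisfy $z^k_1<\inf\{p_1:p\in\operatorname{int}T(t_k)\}+t_k$.

**Proof** Take the data of Lemma 4.2, a small rational $s_0$, and rational vectors $w^i$ for which
$$\|w^i-\omega(s/i)\|\le s^m,\qquad i=1,\dots,m,\tag{4.1}$$
holds with $s=s_0$. We show that, for all small s, a stage begun with (4.1) is passed and ends with (4.1) for $s^2$.

The Lebesgue constant of the nodes s/i on [0,s] does not depend on s, and $\omega^{(m)}$ is bounded near 0. Hence $\|P(\sigma)-\omega(\sigma)\|\le\Gamma s^m$ on [0,s], for a constant Γ. For $\sigma=s^2/i$ we have
$$\eta_0=\sigma^{2c+2}\ge m^{-2c-2}s^{m-1}.$$
So $\|u^0-\omega(\sigma)\|\le\eta_0$ when s is small.

Write ω = ω(σ), $K=\sigma^{-c}$ and $\eta=\eta_j$, and suppose $\|u^j-\omega\|\le\eta$. The points used for $G_j$ lie within $2\eta\le\sigma^c$ of ω. By (a) and (b), each column of $G_j-H'(\omega)$ has norm at most 2Kη + 2η. Thus
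$$\|G_j-H'(\omega)\|\le4DK\eta .$$
Since $4DK^2\eta\le4D\sigma^2\le1/2$, the matrix $G_j$ is nonsingular and $\|G_j^{-1}\|\le2K$. Moreover,
$$\|G_j(u^{j+1}-\omega)\|\le4DK\eta^2+\tfrac12K\eta^2+\eta^2\le6DK\eta^2 .$$
The three terms come from the error in $G_j$, the Taylor remainder, and the error in $\tilde H$. For σ ≤ 1/(12D) we obtain
$$\|u^{j+1}-\omega\|\le12DK^2\eta^2\le\sigma^{-2c-1}\eta_j^2=\eta_{j+1}.$$

By induction, $\|u^J-\omega\|\le\eta_J\le\sigma^m\le s^{2m}$. This is (4.1) for $s^2$. Taking i = 1 in (c), we see that $(z^k,t_k)$ is accepted and satisfies the stated inequality. Finally, $\|z^k-z^{k-1}\|=O(s)$, which is at most $s^{1/2}$ for small s. ∎

## 5. Global Convergence

We now alternate trials with levels of the Eaves-Saigal algorithm. Take N = n(n+1), and let the test accept (p,t) when the tuple p is t-complete. A test costs at most n + 1 evaluations of ℓ and one linear program of fixed size.

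**Accelerated Algorithm for Point-to-Set Mappings**

**Step 0** Fix a list of all plans, choose a nonsingular $A_0$, and set i = 1.

**Step 1** Continue the Eaves-Saigal algorithm to level $2^{-i}$, and report $y^i$.

**Step 2** Run the trial of the ith plan. Whenever it passes a stage k ≥ i, report the first point of the tuple $z^k$. If it fails, replace i by i + 1 and go to step 1.

Let $x^\nu$ be the last point reported when ν evaluations have been made. We first check that the usual guarantee on cluster points holds without (2.1).

**Theorem 5.1** Assume (2.2), with $A_0^TC$ positive definite. Then the reported points have a cluster point, and every cluster point is a zero.

**Proof** If some trial never fails, Lemma 4.1 shows that the reported points converge. The limit is a zero because $t_k\to0$.

Otherwise all the $y^i$ are reported. They are bounded, and their cluster points are zeros. The ith trial reports only finitely many points, each belonging to a t-complete tuple with $t\le4^{-2^i}$. Cluster points of these are also zeros. ∎

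**Theorem 5.2** Let ℓ be bounded on bounded sets and satisfy (2.1) and (2.2). Then there are a zero $x^*$ and constants K and μ < 1, depending on ℓ, such that
$$\|x^\nu-x^*\|\le K\mu^\nu$$
for all large ν. Moreover, the algorithm produces an ε-complete tuple within ε of $x^*$ in O(log 1/ε) evaluations and arithmetic operations.

**Proof** Take R from Lemma 2.2. Let E(t) be the set of tuples in $(-R,R)^N$ having a point in $E_0$. Let T(t) be the set of the other t-complete tuples in this cube. By (2.1) and (F1) both families are definable, and E(t) is thin. By Lemma 2.2 the test is admissible.

By Theorem 4.3, some plan never fails. The algorithm reaches the first such plan after finitely much work, and keeps it from then on. This need not be the plan constructed in section 4, but Lemma 4.1 applies to it. Its tuples converge to $(x^*,\dots,x^*)$, where $x^*$ is a zero.

The work done before the end of its stage k + 1 is at most $\gamma'2^k$, for a constant γ′. After stage k the error is at most $2\cdot2^{-2^k}$, and $t_k\le4^{-2^k}$. Both claims follow, with $\mu=2^{-1/\gamma'}$. ∎

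In particular, let Φ satisfy the hypotheses of Kakutani's theorem on a known compact convex subanalytic set, and let f be a subanalytic selection of Φ. Let Π be the Euclidean projection onto the set. Then ℓ(x) = x − f(Πx) satisfies (2.1) and (2.2), and its zeros are fixed points of Φ.

Integer labels are also covered.

**Corollary 5.3** Let Δ be an n-simplex with vertices $a^0,\dots,a^n$. Let κ: Δ → {0,…,n} have subanalytic classes, and suppose that κ(x) = i only if the ith barycentric coordinate of x is positive. Using only values of κ, one can converge R-linearly to a point lying in the closure of all n + 1 classes.

**Proof** Place the origin in the interior of Δ. Let Π be the Euclidean projection onto Δ, and set $\ell(x)=a^{\kappa(\Pi x)}$. This mapping satisfies (2.1).

The vertex ℓ(x) belongs to the smallest face containing Πx. It therefore maximizes $(x-\Pi x)^Tv$ over v ∈ Δ. Hence $\ell(x)^T(x-\Pi x)\ge r\|x-\Pi x\|$ for a fixed r > 0, and (2.2) holds with C = I.

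The origin lies in the convex hull of no proper subset of the vertices. So all labels occur in every neighborhood of a zero $x^*$. The points $\Pi x^\nu$ converge R-linearly to $\Pi x^*$, which is the required point. ∎

The bound on $z_1$ in Theorem 4.3 gives a result on optimization without convexity.

**Theorem 5.4** There is a single algorithm with the following property. Let $X\subset R^N$ be a nonempty compact subanalytic set equal to the closure of its interior. Using only tests of membership in X, the algorithm converges R-linearly, per test, to a global minimizer of $p_1$ on X. The constants depend on X.

**Proof** Membership is an admissible test, with T(t) = X. Run the trials in order. At each stage, also test the next point of a fixed dense sequence in $R^N$. Let the trial fail, in addition, if some sampled p ∈ X has $p_1\le z^k_1-t_k$.

The plan of Theorem 4.3 still never fails. For the first plan that never fails, Lemma 4.1 gives R-linear convergence to some $z^*\in X$. We have $z_1^*\le p_1$ for every sampled p ∈ X, and these points are dense in X. ∎

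## 6. Limits on Efficiency

In this section we use one family of examples to compare Theorem 5.2 with the unaccelerated algorithm and with all other algorithms. We work in the plane, with coordinates (x,y). For n > 2, append the remaining coordinates unchanged to ℓ.

Let $Q=[-1,1]^2$, let |η| ≤ 1/3, and let
$$u(x)=\frac x2+\sum_{i\ge0}\xi_ix^i,\qquad|\xi_i|\le\frac{4^{-i}}{20}.$$
On [−1,1] we have 0.4 ≤ u′ ≤ 0.6 and |u| ≤ 0.6, and u has one zero θ, with |θ| ≤ 0.2. Let ρ be continuous and strictly increasing on [0,4/3], with ρ(0) = 0 and ρ(2/3) > 0.6. Put ℓ(x,y) = (x,y) outside Q. On Q put
$$\ell(x,y)=\begin{cases}(-1,0)&\text{if }u(x)<-\rho(|y-\eta|),\\(1,2)&\text{otherwise, if }y\ge\eta,\\(1,-2)&\text{otherwise.}\end{cases}\tag{6.1}$$

Condition (2.2) holds with C = I. Inside Q, a zero needs all three values nearby, and this happens only at (θ,η). There is no zero on ∂Q, because the values near each boundary point have inner product bounded below by a positive number with one fixed vector. This vector is (0,±1) on the top and bottom and (1,0) on the right. On the left it is (−4,3) for y ≥ η and (−4,−3) for y ≤ η. Thus (θ,η) is the only zero.

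**Proposition 6.1** Take u(x) = x/2, η = 1/3 and $\rho(r)=r^{1/m}$, with an integer m ≥ 2. Run the Eaves-Saigal algorithm on the standard $J_3$, with $A_0=I$. For large i, its error $\varepsilon_i$ at level $2^{-i}$ is of exact order $2^{-i/m}$, and the number of pivots needed to reach that level is at least a constant times $\varepsilon_i^{1-m}$.

**Proof** A simplex between levels h and h/2 has diameter O(h), and its vertices project into $(h/2)Z^2$. For small h, a facet of such a simplex on the path lies near the zero, and so carries all three values in (6.1).

At its vertex with value (−1,0), we have $-x/2>|y-1/3|^{1/m}\ge(h/6)^{1/m}$. Its other two vertices lie on opposite sides of y = 1/3, so at these $-x/2\le O(h^{1/m})$. Hence |y − 1/3| = O(h) and
$$c_1h^{1/m}\le-x\le c_2h^{1/m}$$
throughout the facet, for positive constants $c_1,c_2$.

Fix j with $c_12^{j/m}\ge2c_2$. Consider the path from its last visit to level $2^jh$ before reaching level h until its first arrival at level h. It moves a distance at least $c_2h^{1/m}$, through simplices of diameter O(h). This takes at least a constant times $h^{1/m-1}$ pivots. ∎

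Now consider any deterministic algorithm that uses only values of ℓ. Let $e_\nu$ be the distance from the zero of the point it reports after ν evaluations.

**Lemma 6.2** Let L ≥ 2 be an integer, and suppose $\rho(r)\ge r^{1/L^2}$ for small r. Fix the $\xi_i$ with i ≥ L. Then, for almost every allowed η and $\xi=(\xi_0,\dots,\xi_{L-1})$, we have $e_\nu\ge2^{-5\nu/L}$ for all large ν.

**Proof** Set
$$r=4^{-\nu/L^2},\qquad a=r^L=4^{-\nu/L},\qquad\varepsilon=2^{-5\nu/L}.$$

On the family (6.1), the algorithm is a decision tree with at most three branches at each node. So at most $3^\nu$ points can occur among its first ν queries. By the Borel-Cantelli lemma, for almost every η and all large ν, each of these points has $|y-\eta|\ge4^{-\nu}$.

Fix such an η. The answer to a query in Q then depends only on whether u(x) < c, where c = −ρ(|y − η|) ≤ −r. We write the query as (x,c). Queries outside Q give no information and are ignored below. These comparisons assign a branch of length ν to every $\xi\in R^L$.

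Call a list $(x_1,c_1),\dots,(x_k,c_k)$ of queries from one branch *tight* for ξ if
$$|u(x_i)-c_i|<a\prod_{j<i}|x_i-x_j|,\qquad i=1,\dots,k.$$
The $x_i$ in a tight list are distinct. For k = L, the affine map $\xi\mapsto(u(x_i))_i$ has a Vandermonde determinant, of absolute value $\prod_{j<i}|x_i-x_j|$. So a given list of length L is tight on a set of measure at most $(2a)^L=2^L4^{-\nu}$. There are at most $3^\nu\nu^L$ such lists. Hence, for almost every ξ and all large ν, no list of length L is tight.

For such ξ and ν, take a tight list of greatest length k < L on the branch of ξ. It may be empty. Put
$$P(x)=a\prod_{j\le k}(x-x_j).$$
Since the list cannot be extended,
$$|u(x)-c|\ge|P(x)|\quad\text{for every query }(x,c)\text{ on the branch.}\tag{6.2}$$
Also $u(x_j)\le-r+2^La\le-r/2$ for large ν.

Suppose that $e_\nu<\varepsilon$, and let $\hat x$ be the first coordinate of the reported point. Then $|u(\hat x)|<\varepsilon\le r/4$. So $|\hat x-x_j|\ge r/4$ for each j, and
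$$|P(\hat x)|\ge a(r/4)^L=4^{-L}2^{-4\nu/L}.\tag{6.3}$$

It remains to bound the measure of these ξ. Fix a branch and a list satisfying (6.3); this fixes P and $\hat x$. Let B be the set of allowed ξ that follow this branch and satisfy both (6.2) and $|u(\hat x)|<\varepsilon$. Let V be the set of all $\xi\in[-1,1]^L$ that follow the branch.

Identify P with its coefficient vector in $R^L$. If ξ ∈ B and |τ| < 1, then by (6.2) the point ξ + τP gives the same answers. For large ν it therefore lies in V. So a line with direction P that meets B meets V in a set containing a τ-interval of length 2. It meets B within a τ-interval of length $2\varepsilon/|P(\hat x)|$. By (6.3),
$$\operatorname{vol}B\le4^L2^{-\nu/L}\operatorname{vol}V .$$

The sets V of different branches are disjoint, and each branch has at most $L\nu^L$ lists. The sets B thus have total measure at most $L\nu^L8^L2^{-\nu/L}$. This is summable in ν, and the Borel-Cantelli lemma completes the proof. ∎

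**Theorem 6.3** Let n ≥ 2, and consider any deterministic algorithm that uses only values of ℓ.

(a) For every μ ∈ (0,1) there is a locally bounded semialgebraic ℓ, satisfying (2.2) and having a unique zero, for which $e_\nu\ge\mu^\nu$ for all large ν.

(b) There is a locally bounded ℓ definable in the o-minimal structure $R_{an,\exp}$, satisfying (2.2) and having a unique zero, for which $\liminf e_\nu^{1/\nu}\ge1$.

**Proof** For (a), choose L ≥ 2 with $2^{-5/L}\ge\mu$. Apply Lemma 6.2 with $\rho(r)=r^{1/L^2}$ and $\xi_i=0$ for i ≥ L.

For (b), take $\rho(r)=1/\log_2(2/r)$ and ρ(0) = 0. This satisfies the hypothesis of Lemma 6.2 for every L. Choose η and all the $\xi_i$ independently and uniformly from their intervals. By Fubini's theorem, the conclusion of the lemma holds almost surely for all L at once. The function u is analytic on a neighborhood of [−1,1], so ℓ is definable in $R_{an,\exp}$. ∎

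Part (a) shows that the order log 1/ε in Theorem 5.2 cannot be lowered, and that its ratio cannot be made independent of ℓ. Part (b) shows that "subanalytic" cannot be replaced by "definable in some o-minimal structure." Both contrast with the case n = 1, where bisection halves the error bound for every mapping with a sign change, and is optimal in the worst case [20].
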